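# Universal and shortest experiments for infinite-dimensional systems with finitely many inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies input design for an unknown continuous-time linear system on a Hilbert space, with $m<\infty$ inputs and a measured state. We prove a version of Willems' fundamental lemma, and its converse, for approximately controllable systems with finite *annihilation time*, a quantity that takes the place of the state dimension. Given a bound on this time, the universal inputs for identification and for stabilization are exactly the persistently exciting ones. We then show that null controllability bounds the annihilation time. For approximately controllable systems that are null controllable in a time less than $\tau$, the shortest universal experiment for identification lasts exactly $m\tau$. No online design with inputs of bounded variation is shorter in the worst case. We also characterize the universal inputs when only stabilizability by bounded feedback is known, in which case their duration is infinite. These results concern exact data. Under quantitative bounds on stabilizability, actuator smoothness and the initial state, a finite and noisy record suffices for stabilization.

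**Keywords:** Experiment design, fundamental lemma, infinite-dimensional systems, data-driven control, prior knowledge.

## 1. Introduction

Data-driven analysis and control replace a model by a measured trajectory, which has to be rich enough for the task at hand (van Waarde et al., 2020a). The experimenter, however, chooses only the input. For finite-dimensional linear systems, it is well understood which inputs produce rich trajectories. Many plants involve diffusion, waves or delays, and have no finite state dimension. Which inputs should be applied to such a plant, and for how long?

In finite dimensions, the answer starts with the *fundamental lemma* of Willems et al. (2005). If a controllable discrete-time system with $n$ states is driven by an input that is persistently exciting of order $n+L$, then the windows of the data span all trajectories of length $L$. Yu et al. (2021) replaced $n$ by the degree of the minimal polynomial, and Rapisarda et al. (2023) treated continuous time. Shakouri et al. (2025a) proved a converse: only persistently exciting inputs have this property for all controllable systems and all initial states.

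Our starting point is the work of Shakouri et al. (2025b), who define *universal inputs* relative to prior knowledge. Like Gramlich and Ebenbauer (2023), they show that stabilizability is enough to learn a stabilizing gain, even when identification is impossible. They also study online designs, which are shorter than offline ones (see also van Waarde, 2021; Camlibel et al., 2025). More general priors and noise have since been considered by Shakouri et al. (2026) and Peregudin and Dinh (2026). All of these results are finite-dimensional.

Much less is known in infinite dimensions. Wakaiki (2025) studies when given data are informative for stabilization. The closest work is that of López-Montero (2026). It shows that persistency of excitation of every finite order is necessary but not sufficient for universality, and obtains a sufficient condition from harmonic inputs and analytic continuation. To our knowledge, neither a necessary and sufficient condition nor the shortest duration of an experiment has been found. One obstacle is the absence of a Cayley–Hamilton theorem.

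In this work, we measure the order of a system, and the order of excitation, in units of *time*. For systems with $m<\infty$ inputs, including boundary inputs, and exact state data, we prove the following.

1. For approximately controllable systems with annihilation time less than $\theta$, the fundamental lemma holds if and only if the input is persistently exciting of order $\theta+L$. Order $\theta$ characterizes universality for identification and, for stabilizable systems, for stabilization (Theorems 10 and 17).
2. Every null controllable system satisfies a Cayley–Hamilton identity (Theorem 12). If the control time is less than $\tau$, the shortest universal experiment lasts $m\tau$ for identifying approximately controllable systems, and $(m+1)\tau$ for stabilizing stabilizable ones (Theorem 13 and Corollary 18). Online designs with inputs of bounded variation cannot improve these worst-case durations (Theorem 22).
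3. Approximate controllability alone admits no universal input of at most exponential growth for identification. Stabilizability alone does admit bounded universal inputs for stabilization, and we characterize all universal inputs for this prior (Corollary 15 and Theorem 19).

One explicit signal attains all the shortest durations. Theorem 21 adds a guarantee for finite, noisy data under quantitative prior knowledge.

## 2. Preliminaries

### 2.1 Notation and basic terminology

Let $X$ be a real, separable, infinite-dimensional Hilbert space, and let $m\in\mathbb N$. All such spaces are isometric, so examples may be built on any of them. For $\xi\in X$, we write $\xi^*z=\langle \xi,z\rangle$. We set $\mathcal U_L=L^2(0,L;\mathbb R^m)$ and denote by $v_{[t,t+L]}\in\mathcal U_L$ the window $r\mapsto v(t+r)$.

Unless stated otherwise, functions are extended by zero outside their domain. Convolution is denoted by $*$ and the Laplace transform by a hat. We define
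$$L^2_\gamma=\{f\mid e^{\gamma t}f\in L^2(0,\infty)\},\qquad \mathcal E=\bigcup_{\gamma>0}L^2_\gamma ,$$
for scalar, matrix or $X$-valued functions. The class $\mathcal E$ is closed under convolution.

Consider the system
$$\dot x(t)=Ax(t)+Bu(t). \tag{1}$$
Here $A$ generates a $C_0$-semigroup $S$ on $X$, and $B$ is an admissible control operator from $\mathbb R^m$ to the extrapolation space $X_{-1}$. That is, $\Phi_tu=\int_0^tS(t-r)Bu(r)\,dr$ defines a bounded operator $\mathcal U_t\to X$. We denote the set of all such pairs $(A,B)$ by $\mathcal M$.

A *trajectory* is a pair $(u,x)$ with $u$ locally square integrable and $x(t)=S(t)x(0)+\Phi_tu$. The state is continuous, and it is exponentially bounded if $u$ has compact support. If $x(0)=0$, we call $x$ the *response* to $u$. For locally integrable scalar $a$, the response to $a*u$ is then $a*x$.

The reachable subspace $\mathcal R(A,B)$ is the closure of $\bigcup_t\operatorname{im}\Phi_t$. Trajectories that start in it remain in it. The system is *approximately controllable* if $\mathcal R(A,B)=X$, and *null controllable in time $h$* if $\operatorname{im}S(h)\subseteq\operatorname{im}\Phi_h$.

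A *gain* is a bounded operator $K:X\to\mathbb R^m$. It defines a system $(A+BK,B)\in\mathcal M$, with semigroup $S_K$, whose trajectories are the pairs $(u-Kx,x)$ with $(u,x)$ a trajectory of $(A,B)$. The gain is *stabilizing* if $S_K$ is exponentially stable. Feedback preserves the reachable subspace, null controllability in a given time, and stabilizability. For these facts, see Tucsnak and Weiss (2009, Chs. 4–5).

### 2.2 Data informativity and universal inputs

The data $\mathcal D=(u,x)$ are a trajectory of the true system on $[0,T]$. We allow the *duration* $T$ to be infinite. Let $\Sigma_{\mathcal D}\subseteq\mathcal M$ be the set of systems that have $\mathcal D$ as a trajectory, and let $\Sigma_{\rm pk}\subseteq\mathcal M$ be a set known to contain the true system. The next two definitions follow Shakouri et al. (2025b).

**Definition 1 (Data informativity).** The data are *$\Sigma_{\rm pk}$-informative for identification* if $\Sigma_{\mathcal D}\cap\Sigma_{\rm pk}$ has one element. They are *$\Sigma_{\rm pk}$-informative for stabilization* if one gain stabilizes all its elements.

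**Definition 2 (Universal inputs).** An input is *$\Sigma_{\rm pk}$-universal* for one of these tasks if it yields $\Sigma_{\rm pk}$-informative data for every system in $\Sigma_{\rm pk}$ and every initial state.

We now introduce our substitute for the state dimension.

**Definition 3 (Annihilation time).** An *annihilator of length $d$* is a nonzero finite signed measure $\mu$ on $[0,d]$ such that
$$\int S(r)z\,\mu(dr)=0\quad\text{for all }z\in X.$$
The *annihilation time* of a system is the infimum of these lengths. It is infinite if no annihilator exists.

If $A$ is bounded and $\chi(A)=0$ for a nonzero polynomial $\chi$, then $\chi(-d/dr)\varphi$ is the density of an annihilator for every nonzero test function $\varphi$ on $(0,d)$. The annihilation time is then zero. A uniform clamped string with travel time $h$ satisfies $S(2h)=I$, so its annihilation time is at most $2h$. Compactly supported kernels also serve as denominators in the pseudorational systems of Yamamoto (1988).

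For $L>0$, define the closed subspaces
$$\mathcal H_L(u)=\overline{\operatorname{span}}\{u_{[t,t+L]}\},\qquad \mathcal H_L(\mathcal D)=\overline{\operatorname{span}}\{(x(t),u_{[t,t+L]})\},$$
where $t$ ranges over $[0,T-L]$. They correspond to the column spaces of Hankel matrices.

**Definition 4 (Excitation).** An input $u$ of duration $T$ is

(i) *persistently exciting of order $\theta>0$* if $\mathcal H_\ell(u)=\mathcal U_\ell$ for all $\ell\in(0,\theta)$;

(ii) *asymptotically exciting* if $T=\infty$ and no nonzero row vector $p\in\mathcal E$ satisfies $p*u\in\mathcal E$.

Condition (i) fails exactly when there are $\ell<\theta$ and a nonzero $p\in L^2(0,\ell;\mathbb R^{1\times m})$ with
$$p*u=0\ \text{ on }[\ell,T]. \tag{2}$$
In particular, (i) requires $T\ge\theta$. Relation (2) is a finite-window form of mean-periodicity (Schwartz, 1947).

**Lemma 5.** *The following statements hold.*

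*(a) The input $u^\star$ with components $u^\star_j(t)=(1+t)^{-j/(m+1)}$ is asymptotically exciting. For every finite $T>0$, its restriction to $[0,T]$ is persistently exciting of order $T$.*

*(b) The input on $[0,(m+1)\theta]$ whose $j$th component is a unit step at time $j\theta$ is persistently exciting of order $\theta$.*

*Proof.* (a) Put $\alpha_j=j/(m+1)$. For $s>0$, the transform $\hat u^\star_j(s)$ equals $e^s\Gamma(1-\alpha_j)s^{\alpha_j-1}$ plus an entire function. Suppose that $p$ and $p*u^\star$ lie in $\mathcal E$. Their transforms are holomorphic near zero, so for small $s>0$,
$$\sum_j\Gamma(1-\alpha_j)\hat p_j(s)s^{\alpha_j-1}=f(s)$$
with $f$ holomorphic near zero. The leading exponents of the nonzero terms are distinct modulo one, so they cannot cancel. Hence $p=0$.

If (2) holds with $\ell<T$, then $p*u^\star$ vanishes on $(\ell,\infty)$ by analyticity. Thus it lies in $\mathcal E$, and again $p=0$.

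(b) The derivative of $p*u$ is $\sum_jp_j(t-j\theta)$. These terms have disjoint supports within $[\ell,T]$, so (2) forces $p=0$. ∎

### 2.3 Problem statement

We use four types of prior knowledge:

- $\Sigma_{\rm cont}$, the approximately controllable systems;
- $\Sigma_{\rm stab}$, the systems that have a stabilizing gain;
- $\Sigma_{\rm ann}^\theta$, the systems with annihilation time less than $\theta$;
- $\Sigma_{\rm null}^\tau$, the systems that are null controllable in some time less than $\tau$.

**Problem 1.** For prior knowledge of these types, find conditions under which an input is universal, and the least duration of a universal input, for (i) identification and (ii) stabilization.

## 3. Universal Experiment Design for Identification

This section addresses Problem 1(i). We begin with a sufficient condition for informativity and an obstruction to it. The sufficient condition is
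$$\mathcal H_L(\mathcal D)\supseteq\mathcal R(A,B)\times\mathcal U_L . \tag{3}$$

**Lemma 6.** *Let $(A,B)\in\Sigma_{\mathcal D}$ satisfy (3) for some $L>0$. Then all systems in $\Sigma_{\mathcal D}$ have the same trajectories starting in $\mathcal R(A,B)$, and the same reachable subspace. If $(A,B)\in\Sigma_{\rm cont}$, then $\Sigma_{\mathcal D}=\{(A,B)\}$.*

*Proof.* Let $(A',B')\in\Sigma_{\mathcal D}$ and $r\in[0,L]$. The bounded operator
$$(z,v)\mapsto(S(r)-S'(r))z+(\Phi_r-\Phi_r')v$$
vanishes on the data windows, and hence on $\mathcal R(A,B)\times\mathcal U_L$. Concatenating intervals of length $L$ gives the claims. ∎

**Lemma 7.** *Let $(A,B)\in\Sigma_{\mathcal D}$, and let $\xi$ be orthogonal to all measured states but not to $\mathcal R(A,B)$. Suppose that $\Sigma_{\rm pk}$ contains the systems*
$$(A+Bk\xi^*,B),\qquad k\in\mathbb R^m. \tag{4}$$
*Then $\mathcal D$ is $\Sigma_{\rm pk}$-informative neither for identification nor for stabilization.*

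*Proof.* Since $\xi^*x=0$, the systems (4) belong to $\Sigma_{\mathcal D}$. Fix a gain $K$ and put $G(s)=\xi^*(s-A-BK)^{-1}B$. If $G$ were zero, then $\xi$ would be orthogonal to $\mathcal R(A+BK,B)=\mathcal R(A,B)$. Hence there are arbitrarily large real $s$ for which $G(s)k=1$ has a solution $k$.

Put $z=(s-A-BK)^{-1}Bk$. Then $(e^{st}k,e^{st}z)$ is a trajectory of $(A+BK,B)$ and $\xi^*z=1$. Thus $e^{st}z$ is a free motion of $A+Bk\xi^*+BK$, and $K$ does not stabilize all systems (4). For $K=0$, this shows that their growth bounds are unbounded, so they are not all equal. ∎

Next comes the fundamental lemma. An annihilator takes the role that the characteristic polynomial has in the state-space proof of van Waarde et al. (2020b).

**Lemma 8.** *Let $(A,B)\in\Sigma_{\rm ann}^\theta\cap\Sigma_{\mathcal D}$ and $L>0$. If $u$ is persistently exciting of order $\theta+L$, then (3) holds.*

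*Proof.* Let $\mu$ be an annihilator of length $d<\theta$, and let $(\xi,\eta)\perp\mathcal H_L(\mathcal D)$. For any trajectory $(v,z)$, define
$$y(t)=\langle\xi,z(t)\rangle+\langle\eta,v_{[t,t+L]}\rangle .$$
Since $z(t+r)=S(r)z(t)+\Phi_rv_{[t,t+r]}$, we have
$$\int y(t+r)\,\mu(dr)=\Lambda(v_{[t,t+d+L]}), \tag{5}$$
where $\Lambda$ is the bounded functional on $\mathcal U_{d+L}$ given by
$$\Lambda(w)=\int\big(\langle\xi,\Phi_rw\rangle+\langle\eta,w_{[r,r+L]}\rangle\big)\,\mu(dr).$$
For the measured trajectory, $y=0$ on $[0,T-L]$. Therefore $\Lambda$ vanishes on $\mathcal H_{d+L}(u)=\mathcal U_{d+L}$.

Now let $v$ have compact support and vanish on $[0,d+L]$, and let $z$ be its response. Then $y$ is exponentially bounded and vanishes on $[0,d]$. Transforming (5) gives $\hat y(s)\int e^{sr}\mu(dr)=0$. The second factor is a nonzero entire function, so $y=0$. The pairs $(z(t),v_{[t,t+L]})$ obtained in this way are dense in $\mathcal R(A,B)\times\mathcal U_L$. Hence $(\xi,\eta)$ is orthogonal to that space. ∎

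For the converse, we realize the kernel in (2) by transport along a ring.

**Lemma 9.** *Let $\theta>0$ and $L\ge0$, and suppose that $u$ is not persistently exciting of order $\theta+L$. Then there are a system $(A,B)\in\Sigma_{\rm cont}\cap\Sigma_{\rm stab}\cap\Sigma_{\rm ann}^\theta$ and a trajectory $\mathcal D=(u,x)$ of it with the following properties.*

*(a) If $L>0$, then $\mathcal H_L(\mathcal D)\ne X\times\mathcal U_L$.*

*(b) If $L=0$, then $\xi^*x=0$ for some $\xi\neq0$ such that all systems (4) belong to $\Sigma_{\rm cont}\cap\Sigma_{\rm stab}\cap\Sigma_{\rm ann}^\theta$.*

*Proof.* Take $p$ and $\ell<\theta+L$ as in (2). By increasing $\ell$, we may assume that $\ell>L$. Choose $\varepsilon>0$ with $d=\ell-L+\varepsilon<\theta$, and put $a=L-\varepsilon$, so that $a+d=\ell$.

Fix a component $p_j\ne0$. The entire function $\hat p_j$ has at most countably many zeros. Choose $c\in(0,1)$ such that it has none on the line $\operatorname{Re}s=(\ln c)/d$.

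Let $X=L^2(0,d)$. Extend $z\in X$ to a function $\tilde z$ on $(0,\infty)$ by $\tilde z(r+d)=c\tilde z(r)$, and define $(S(t)z)(r)=\tilde z(t+r)$. Since $S(d)=cI$, this semigroup is exponentially stable and has an annihilator of length $d$. Set
$$g=\sum_{i\ge0}c^ip(\cdot-id),\qquad b(r)=g(r+a),\qquad x_0(r)=-(g*u)(r+a),$$
and let $Bv=bv$ for $v\in\mathbb R^m$.

We have $g(r+d)=cg(r)+p(r+d)$. Hence $\tilde b(r)=g(r+a)$ for $r>0$. By (2), also $\tilde x_0(r)=-(g*u)(r+a)$ for $0<r<T-a$. For $t\in[0,T-L]$ and $r\in(0,\varepsilon)$, the state starting at $x_0$ therefore satisfies
$$\begin{aligned}x(t)(r)&=-(g*u)(t+r+a)+\int_0^tg(t+r+a-\rho)u(\rho)\,d\rho\\&=-\int_0^Lg(r+a-\rho)u(t+\rho)\,d\rho .\end{aligned}$$
Let $\xi$ be the indicator of $(0,\varepsilon)$. If $L>0$, then $\xi^*x(t)$ is a fixed bounded linear functional of $u_{[t,t+L]}$, which gives (a). If $L=0$, then $\xi^*x=0$.

To check controllability, put $\lambda_n=(\ln c+2\pi \mathrm{i} n)/d$ for $n\in\mathbb Z$. The function $e^{-\lambda_0r}\tilde b_j(r)$ is $d$-periodic, with Fourier coefficients
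$$\frac1d\int_0^de^{-\lambda_nr}b_j(r)\,dr=\frac1d\,e^{\lambda_na}\hat p_j(\lambda_n)\ne0 .$$
Its translates thus span a dense subspace of $L^2(0,d)$. So do the vectors $S(t)b_j$, and $(A,B)\in\Sigma_{\rm cont}$.

It remains to bound the annihilation time of (4) when $L=0$. Let $z(t,r)$ be a free motion of (4) starting in the domain of $A$. Put $y(t)=z(t,0)$ and $\omega(t)=\xi^*z(t)$. Integration along characteristics gives
$$y(t+r)=z(t,r)+\int_0^rb(r-\rho)k\,\omega(t+\rho)\,d\rho,\qquad 0\le r\le d. \tag{6}$$
Since $b=0$ on $(0,\varepsilon)$, this yields $\omega(t)=\int_0^\varepsilon y(t+r)\,dr$. Taking $r=d$ and using $z(t,d)=cy(t)$, we find
$$y(t+d)-cy(t)-\int_0^{d-\varepsilon}\!\!\int_0^\varepsilon b(d-\rho)k\;y(t+\rho+r)\,dr\,d\rho=0 .$$
This reads $\int y(t+r)\,\mu(dr)=0$ for a measure $\mu$ on $[0,d]$ that has an atom at $d$ and does not depend on $z$. The same relation holds for $\omega$ and, by (6), for every $z(\cdot,r)$. Since the domain of $A$ is dense, $\mu$ is an annihilator for (4). ∎

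Together, these lemmas characterize universality.

**Theorem 10.** *Let $\theta,L>0$ and $\Sigma_{\rm pk}=\Sigma_{\rm cont}\cap\Sigma_{\rm ann}^\theta$.*

*(a) An input gives $\mathcal H_L(\mathcal D)=X\times\mathcal U_L$ for every system in $\Sigma_{\rm pk}$ and every initial state if and only if it is persistently exciting of order $\theta+L$.*

*(b) An input is $\Sigma_{\rm pk}$-universal for identification if and only if it is persistently exciting of order $\theta$.*

*Proof.* Statement (a) follows from Lemmas 8 and 9(a). Necessity in (b) follows from Lemmas 9(b) and 7. For sufficiency, note that each system in $\Sigma^\theta_{\rm ann}$ lies in $\Sigma_{\rm ann}^{\theta-L'}$ for some $L'>0$, and apply Lemmas 8 and 6 with $L'$. ∎

Statement (a) also applies to outputs. Suppose that the output on $[0,L]$ depends boundedly and linearly on $(x(0),u_{[0,L]})$. Then the measured input-output windows span a dense subspace of all input-output trajectories of length $L$.

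We now show that a controllability time bounds the annihilation time. The tool is a determinant in the convolution algebra. This is reminiscent of the theory of contractions of class $C_0$ with finite defect, which are annihilated by the determinant of their characteristic function (Sz.-Nagy and Foiaş, 1970).

**Lemma 11.** *Let $\varepsilon>0$. For $j=1,\dots,m$, let $w_j$ be an input that equals the $j$th unit vector on $[0,\varepsilon]$, and let $z_j$ be its response. With $W=[w_1\ \cdots\ w_m]$, define*
$$q=\det W,\qquad N=[z_1\ \cdots\ z_m]*\operatorname{adj}W,$$
*where all products are convolutions. Then $q\neq0$, and every input $v$ with response $z$ satisfies*
$$q*z=N*v. \tag{7}$$

*Proof.* On $[0,\varepsilon]$, we have $q(t)=t^{m-1}/(m-1)!$. Cramer's rule gives $q*v=W*(\operatorname{adj}W*v)$, where for $m=1$ the adjugate is the Dirac measure. The responses to the two sides are $q*z$ and $N*v$. ∎

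**Theorem 12 (Cayley–Hamilton).** *A system that is null controllable in time $h$ has annihilation time at most $(m+1)h$. If it is also approximately controllable, its annihilation time is at most $mh$.*

*Proof.* In Lemma 11, continue $w_j$ after time $\varepsilon$ by a control that steers $z_j(\varepsilon)$ to zero in time $h$, and then by zero. Then $w_j$ and $z_j$ are supported in $[0,h+\varepsilon]$. Hence $q$ and $N$ are supported in $[0,d]$, where $d=m(h+\varepsilon)$.

Let $v$ be supported in $[0,t]$. Evaluating (7) at time $t+d$ gives
$$\int_0^dq(d-r)S(r)\Phi_tv\,dr=0 .$$
So the operator $\int_0^dq(d-r)S(r)\,dr$ vanishes on $\mathcal R(A,B)$. If $\mathcal R(A,B)=X$, this is an annihilator of length $d$. In general, $\operatorname{im}S(h)\subseteq\mathcal R(A,B)$, and composing with $S(h)$ gives one of length $d+h$. Let $\varepsilon\to0$. ∎

For example, the heat equation on an interval with Neumann boundary control is null controllable in any time (Fattorini and Russell, 1971), so its annihilation time is zero.

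The factor $m$ is unavoidable. Let $d\in\{mh,(m+1)h\}$, and consider leftward transport on $X=L^2(0,d)$ with point actuators at $h,2h,\dots,mh$. These actuators are admissible, and the trajectories are
$$x(t)(r)=x_0(t+r)+\sum_{j:\,jh>r}u_j(t+r-jh). \tag{8}$$
The semigroup is nilpotent, and
$$\mathcal R(A,B)=\operatorname{im}\Phi_h=L^2(0,mh)\supseteq\operatorname{im}S(h).$$
Thus (8) is stable and null controllable in time $h$. For $d=mh$, it also lies in $\Sigma_{\rm cont}$.

**Theorem 13.** *Let $\Sigma_{\rm pk}=\Sigma_{\rm cont}\cap\Sigma_{\rm null}^\tau$. Every input that is persistently exciting of order $m\tau$ is $\Sigma_{\rm pk}$-universal for identification. A universal input of duration $T$ exists if and only if $T\ge m\tau$.*

*Proof.* Theorem 12 gives $\Sigma_{\rm pk}\subseteq\Sigma_{\rm ann}^{m\tau}$. The first claim follows from Theorem 10(b), and existence follows from Lemma 5(a).

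Let $u$ have duration $T<m\tau$. Choose $h<\tau$ and $\varepsilon\in(0,h)$ with $T+\varepsilon\le d=mh$. Start (8) at
$$x_0(r)=-\sum_ju_j(r-jh).$$
Then $x(t)$ vanishes on $(0,\varepsilon)$ for all $t\le T$. Since $\Sigma_{\rm pk}$ is invariant under feedback, Lemma 7 applies with $\xi$ the indicator of $(0,\varepsilon)$. ∎

By Lemma 5(a), the order $m\tau$ in Theorem 13 cannot be lowered either.

We close the section by dropping the time bound. The controllability argument below adapts the observation of Douglas et al. (1970) that a branch point makes a function cyclic for the backward shift.

**Lemma 14.** *Let $T=\infty$, and suppose that $p$ and $p*u$ lie in $L^2_{\gamma_0}$ for some row vector $p\ne0$. For every $\gamma<\gamma_0$, there are a system in $\Sigma_{\rm cont}$ with $\|S(t)\|\le e^{-\gamma t}$, a trajectory $(u,x)$ of it, and $\xi\ne0$ with $\xi^*x=0$.*

*Proof.* Take $\beta\in(\gamma,\gamma_0)$, $w(t)=t^{-1/2}e^{-\beta t}$ and $g=(w*p)(\cdot-1)$. Both $g$ and $g*u$ lie in $X=L^2_\gamma$. Let $S$ be the left shift on $X$, let $Bv=gv$, and let $x(0)=-g*u$. Since $g=0$ on $(0,1)$, for $r\in(0,1)$ we have
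$$x(t)(r)=-(g*u)(t+r)+\int_0^tg(t+r-\rho)u(\rho)\,d\rho=0 .$$
We take $\xi$ to be the indicator of $(0,1)$.

To prove approximate controllability, fix $p_j\ne0$. Let $\zeta\in L^2_{-\gamma}$ represent a functional that vanishes on $\mathcal R(A,B)$. The function
$$\varphi(t)=\int_0^\infty\zeta(r)g_j(r+t)\,dr$$
vanishes for $t\ge0$ and is bounded by a multiple of $e^{-\gamma t}$ on $\mathbb R$. Its two-sided Laplace transform is therefore holomorphic for $\operatorname{Re}s<-\gamma$. On the strip $-\beta<\operatorname{Re}s<-\gamma$, Fubini's theorem shows that it equals
$$\sqrt\pi\,e^{-s}(s+\beta)^{-1/2}\,\hat p_j(s)\,\hat\zeta(-s).$$
Both $\hat p_j(s)$ and $\hat\zeta(-s)$ are holomorphic near $-\beta$. If $\zeta\ne0$, then $(s+\beta)^{-1/2}$ would be meromorphic there. Hence $\zeta=0$. ∎

**Corollary 15.** *No input of finite duration, and no input in $L^2_\gamma$ for any $\gamma\in\mathbb R$, is $\Sigma_{\rm cont}$-universal for identification.*

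*Proof.* Extend the input by zero if necessary. Apply Lemma 14 with any nonzero, compactly supported $p\in L^2$, and then Lemma 7. ∎

## 4. Universal Experiment Design for Stabilization

This section addresses Problem 1(ii). In finite dimensions, knowing a stabilizable system on its reachable subspace is enough to stabilize it (Shakouri et al., 2025c). This remains true on a Hilbert space.

**Lemma 16.** *Let $(A,B)\in\Sigma_{\rm stab}\cap\Sigma_{\mathcal D}$ satisfy (3) for some $L>0$. Then every stabilizing gain for $(A,B)$ stabilizes all systems in $\Sigma_{\rm stab}\cap\Sigma_{\mathcal D}$.*

*Proof.* Let $K$ stabilize $(A,B)$, and let $K'$ stabilize $(A',B')\in\Sigma_{\mathcal D}$. By Lemma 6, the two systems have the same reachable subspace $\mathcal R$. Moreover, $V=S'_K(1)$ agrees with $S_K(1)$ on $\mathcal R$, so the powers of $V|_{\mathcal R}$ decay exponentially.

Let $P$ be the orthogonal projection onto $\mathcal R$. Two trajectories of $(A',B')$ with the same initial state differ by elements of $\mathcal R$. Hence $(I-P)V^i=(I-P)S'_{K'}(i)$, which decays exponentially in norm. The recursion
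$$PV^{i+1}=V\,PV^i+PV(I-P)V^i$$
shows that $PV^i$ does so too. Thus $S'_K$ is exponentially stable. ∎

**Theorem 17.** *For $\theta>0$ and an input $u$, the following statements are equivalent.*

*(a) $u$ is $(\Sigma_{\rm stab}\cap\Sigma^\theta_{\rm ann})$-universal for stabilization.*

*(b) $u$ is $(\Sigma_{\rm cont}\cap\Sigma_{\rm stab}\cap\Sigma^\theta_{\rm ann})$-universal for stabilization.*

*(c) $u$ is persistently exciting of order $\theta$.*

*Proof.* Universality passes to subsets of the prior, so (a) implies (b). Lemmas 9(b) and 7 show that (b) implies (c). Finally, (c) implies (a) by Lemma 8 with a sufficiently small $L$, followed by Lemma 16. ∎

When the prior is a controllability time, the two cases separate.

**Corollary 18.** *The least duration of a universal input for stabilization is*

*(a) $(m+1)\tau$ for $\Sigma_{\rm pk}=\Sigma_{\rm stab}\cap\Sigma_{\rm null}^\tau$;*

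*(b) $m\tau$ for $\Sigma_{\rm pk}=\Sigma_{\rm cont}\cap\Sigma_{\rm stab}\cap\Sigma_{\rm null}^\tau$.*

*Both durations are attained by $u^\star$.*

*Proof.* Sufficiency follows from Theorems 12 and 17 and Lemma 5(a). For necessity, use the initial state from the proof of Theorem 13 in (8), with $d=(m+1)h$ in case (a) and $d=mh$ in case (b). The indicator of $(0,\varepsilon)$ is not orthogonal to $L^2(0,mh)$, so Lemma 7 applies. ∎

We now assume stabilizability only. In contrast with Corollary 15, bounded universal inputs exist.

**Theorem 19.** *For an input $u$, the following statements are equivalent.*

*(a) $u$ is $\Sigma_{\rm stab}$-universal for stabilization.*

*(b) $u$ is $(\Sigma_{\rm cont}\cap\Sigma_{\rm stab})$-universal for identification.*

*(c) $u$ is asymptotically exciting.*

*If they hold, then (3) holds for every stabilizable system, every initial state and every $L>0$.*

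*Proof.* Suppose that (c) fails, and extend $u$ by zero if $T<\infty$. The hypothesis of Lemma 14 then holds for some $\gamma_0>0$. Take $\gamma\in(0,\gamma_0)$. The resulting system is stable and approximately controllable, so Lemma 7 shows that (a) and (b) fail.

Suppose that (c) holds. By Lemmas 6 and 16, it suffices to prove (3). Let $K$ stabilize $(A,B)$. In Lemma 11, continue each $w_j$ after time $\varepsilon$ by the feedback $K$. Then $q,N\in\mathcal E$.

Let $(\xi,\eta)\perp\mathcal H_L(\mathcal D)$, and put $\check\eta(r)=\eta(L-r)^\top$. For a trajectory $(v,z)$, define
$$y_{v,z}=\xi^*z(\cdot-L)+\check\eta*v .$$
For $t\ge0$, we have $y_{v,z}(t+L)=\langle\xi,z(t)\rangle+\langle\eta,v_{[t,t+L]}\rangle$. In particular, $y_{u,x}$ has compact support. If $z(0)=0$, then (7) gives
$$q*y_{v,z}=p*v,\qquad p=\xi^*N(\cdot-L)+q*\check\eta\in\mathcal E. \tag{9}$$

Let $(v_0,z_0)\in\mathcal E$ be the trajectory with $z_0(0)=x(0)$ and $v_0=Kz_0$. Applying (9) to $(u-v_0,x-z_0)$ yields
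$$p*u=p*v_0+q*y_{u,x}-q*y_{v_0,z_0}\in\mathcal E .$$
By (c), $p=0$. Since $q\ne0$, transforming (9) shows that $y_{v,z}=0$ for every compactly supported $v$ with response $z$. Hence $(\xi,\eta)\perp\mathcal R(A,B)\times\mathcal U_L$. ∎

The single input $u^\star$ therefore serves all stabilizable systems with $m$ inputs. For analytic semigroups, which include parabolic equations in any spatial dimension, an arbitrarily short part of it is enough.

**Corollary 20.** *Let $\Sigma_{\rm an}$ be the set of stabilizable systems with an analytic semigroup. For every $T>0$, the restriction of $u^\star$ to $[0,T]$ is $\Sigma_{\rm an}$-universal for stabilization and $(\Sigma_{\rm cont}\cap\Sigma_{\rm an})$-universal for identification.*

*Proof.* Continue the trajectory with $u^\star$. The formula
$$x(t)=S(t)x(0)+t\int_0^1S((1-\rho)t)Bu^\star(\rho t)\,d\rho$$
shows that $x$ is analytic on $(0,\infty)$ with values in $X_{-1}$. For large $\lambda$, we have $x=(\lambda-A)^{-1}(\lambda x-\dot x+Bu^\star)$, so $x$ is analytic with values in $X$.

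A vector orthogonal to the pairs $(x(t),u^\star_{[t,t+T/2]})$ for $t\le T/2$ is thus orthogonal to them for all $t\geq 0$. By Theorem 19, the finite data satisfy (3) with $L=T/2$. Apply Lemmas 6 and 16. ∎

Quantitative prior knowledge makes a finite and noisy record sufficient, without analyticity. Let $M\ge1$. Call $K$ an *$M$-gain* if $\|K\|\le M$ and $\|S_K(t)\|\le Me^{-t/M}$. Let $\Sigma^M$ consist of the systems that have an $M$-gain, for which $\operatorname{im}B$ lies in the domain of $A$, and for which $\|B\|,\|AB\|\le M$.

**Theorem 21.** *Let $u$ be bounded and asymptotically exciting, and let $M\ge1$. There are $T<\infty$ and $\varepsilon>0$ with the following property. Suppose that $(A,B),(A',B')\in\Sigma^M$ have trajectories $(u,x)$ and $(u,x')$ with*
$$\|x(0)\|,\|x'(0)\|\le M,\qquad \sup_{t\le T}\|x(t)-x'(t)\|\le\varepsilon .$$
*Then every $M$-gain of $(A,B)$ stabilizes $(A',B')$.*

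*Proof.* Suppose not. Then there is a sequence of counterexamples with $T\to\infty$ and $\varepsilon\to0$, whose index we suppress. Let $K$ be the failing gain, let $K'$ be an $M$-gain of $(A',B')$, and put $C=\begin{bmatrix}K\\K'\end{bmatrix}$. On $\Pi=\{\operatorname{Re}s>-1/(2M)\}$, define
$$R=(s-A-BK)^{-1},\qquad H=RB,\qquad f=Rx(0),\qquad D=I+KH .$$
Define $R',H',f',D'$ in the same way from $A',B',K',x'(0)$.

These functions are bounded on $\Pi$, uniformly along the sequence. So are $sH$ and $sH'$, because $sH=B+R(A+BK)B$. By Montel's theorem, we may assume that $CH$, $Cf$, $CH'$ and $Cf'$ converge locally uniformly on $\Pi$.

For all large real $s$, uniformly along the sequence,
$$C\hat x=CHD^{-1}(\hat u-Kf)+Cf,$$
and likewise for $x'$. Both open-loop semigroups are bounded by $Me^{M^3t}$. Hence $\hat x(s)-\hat x'(s)\to0$ for $s>M^3$.

Subtract the two identities, multiply by $\det D\det D'/(s+1)$, and pass to the limit. We obtain $P\hat u=F$, where $P$ and $F$ have entries in the Hardy space $H^2(\Pi)$ and
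$$P=\lim\frac{\det D\det D'}{s+1}\,\big(CHD^{-1}-CH'D'^{-1}\big).$$
By the Paley–Wiener theorem, $P$ and $F$ are transforms of real functions in $\mathcal E$. Since $u$ is asymptotically exciting, $P=0$. Thus $CHD^{-1}$ and $CH'D'^{-1}$ have the same limit for large real $s$.

Now consider $E=D'-KH'$ and $E'=D-K'H$. For large real $s$, the last equality gives
$$\lim E=\lim D^{-1}D',\qquad \lim E'=\lim D'^{-1}D .$$
By the identity theorem, $\lim E$ and $\lim E'$ are mutually inverse on all of $\Pi$. Moreover, $E=I+(K'-K)H'=I+O(1/|s|)$ uniformly along the sequence. Hence, far enough along the sequence, $E^{-1}$ is bounded on $\operatorname{Re}s\ge0$.

For such an index, let $z$ be a free motion of $A'+B'K$. It is a trajectory of the stable system $(A'+B'K',B')$ with input $v=(K-K')z$, and
$$\hat v=E^{-1}(K-K')R'z(0).$$
Thus $v$, and hence $z$, is square integrable. A $C_0$-semigroup whose orbits are all square integrable is exponentially stable (Datko, 1970). So $K$ stabilizes $(A',B')$, a contradiction. ∎

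Suppose that the state is measured on $[0,T]$ with error at most $\varepsilon/2$. By Theorem 21, an $M$-gain of any model that fits the record and the prior bounds stabilizes all such models.

## 5. Online Experiment Design

In finite dimensions and discrete time, choosing the input online shortens an identification experiment from $(m+1)(n+1)-1$ to $n+m$ samples (van Waarde, 2021). The lower bounds in Theorem 13 and Corollary 18 use an initial state tailored to the input, so they leave room for a similar gain. The next theorem rules it out for inputs of bounded variation, such as piecewise continuously differentiable ones. The system and the initial state are now fixed before the input is chosen.

**Theorem 22.** *Let either $\nu=m$ and $\Sigma_{\rm pk}=\Sigma_{\rm cont}\cap\Sigma_{\rm stab}\cap\Sigma_{\rm null}^\tau$, or $\nu=m+1$ and $\Sigma_{\rm pk}=\Sigma_{\rm stab}\cap\Sigma_{\rm null}^\tau$. For every $T<\nu\tau$, there are a system in $\Sigma_{\rm pk}$ and an initial state for which no input of bounded variation on $[0,T]$ yields data that are $\Sigma_{\rm pk}$-informative for identification or for stabilization.*

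*Proof.* Choose $h<\tau$ with $T<d=\nu h$. Consider (8) with
$$x_0(r)=(d-r)^{-1/4}/\Gamma(3/4).$$
Let $u$ have bounded variation. If $\nu=m+1$, we may prolong $u$ by zero and assume that $T\ge h$.

Let $J^\alpha$ denote convolution with $r^{\alpha-1}/\Gamma(\alpha)$ on $X=L^2(0,d)$. For $\alpha>0$, this operator is compact and injective, and $J^\alpha J^\beta=J^{\alpha+\beta}$. On $[0,T]$, we have $\xi^*x=F_0\xi+F_u\xi$, where
$$(F_0\xi)(t)=(J^{3/4}\xi)(d-t),\qquad (F_u\xi)(t)=\sum_j\int_0^{jh}\xi(r)u_j(t+r-jh)\,dr .$$
The derivative of $u$ is a finite measure. Therefore $F_u$ is bounded from $X$ to the Sobolev space $H^1(0,T)$.

For $f\in H^1(0,T)$, let $\psi(r)=f(d-r)$ on $[d-T,d]$, and extend $\psi$ linearly to $[0,d-T]$ with $\psi(0)=0$. Put $Qf=J^{1/4}\psi'$. Then $Q:H^1(0,T)\to X$ is compact and $F_0Qf=f$.

The kernel of $F_0$ is infinite-dimensional, since it contains $J^{1/4}\psi'$ for every test function $\psi$ on $(0,d-T)$. The range of $I+QF_u$ has finite codimension, since $QF_u$ is compact. Hence there is $\xi\ne0$ with $(I+QF_u)\xi\in\ker F_0$. Applying $F_0$ gives $\xi^*x=0$ on $[0,T]$.

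By Lemma 7, it remains to show that $\xi$ is not orthogonal to $\mathcal R(A,B)$. This is clear for $\nu=m$. For $\nu=m+1$, orthogonality would give $\xi=0$ on $(0,mh)$ and $F_u\xi=0$. Then $J^{3/4}\xi$ would vanish on $[0,mh]\cup[d-T,d]=[0,d]$, which contradicts $\xi\neq0$. ∎

The theorem covers every design with inputs of bounded variation, whether it is adaptive, randomized, or based on the true model. Among these designs, the fixed signal $u^\star$ has the least worst-case duration.

## 6. Conclusions and Discussion

Sections 3 and 4 show that the equivalence between universality and persistency of excitation extends to Hilbert state spaces once the state dimension is replaced by the annihilation time. Null controllability with finitely many inputs makes this time finite and leads to the exact durations $m\tau$ and $(m+1)\tau$.

Two features of the finite-dimensional theory do not carry over. Without a time bound, approximate controllability no longer admits bounded universal inputs for identification, although stabilizability still admits them for stabilization. Moreover, by Section 5, online design with inputs of bounded variation does not shorten the worst-case experiment under a bound on the controllability time.

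Some questions remain open. Under the prior $\Sigma_{\rm null}^\tau$, we have determined the shortest duration and the sharp order of excitation, but not the full set of universal inputs. We do not know whether online designs with arbitrary square-integrable inputs can be shorter. Finally, the shortest experiments give dense spans without a bound on conditioning, and the constants in Theorem 21 come from a compactness argument. Explicit trade-offs between duration and noise tolerance are a natural next step.

## References

Camlibel, M.K., van Waarde, H.J., and Rapisarda, P. (2025). The shortest experiment for linear system identification. *Systems & Control Letters*, 197, 106045.

Datko, R. (1970). Extending a theorem of A. M. Liapunov to Hilbert space. *Journal of Mathematical Analysis and Applications*, 32, 610–616.

Douglas, R.G., Shapiro, H.S., and Shields, A.L. (1970). Cyclic vectors and invariant subspaces for the backward shift operator. *Annales de l'Institut Fourier*, 20(1), 37–76.

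Fattorini, H.O. and Russell, D.L. (1971). Exact controllability theorems for linear parabolic equations in one space dimension. *Archive for Rational Mechanics and Analysis*, 43, 272–292.

Gramlich, D. and Ebenbauer, C. (2023). Fast identification and stabilization of unknown linear systems. *IFAC-PapersOnLine*, 56(2), 6241–6246.

López-Montero, D. (2026). Data-driven control in infinite-dimensional spaces: Fundamental lemma and applications. arXiv:2609.25431.

Peregudin, A. and Dinh, N.T. (2026). Minimal experiments for robust stabilization: Information, spectral geometry, and duration. arXiv:2610.02187.

Rapisarda, P., Camlibel, M.K., and van Waarde, H.J. (2023). A persistency of excitation condition for continuous-time systems. *IEEE Control Systems Letters*, 7, 589–594.

Schwartz, L. (1947). Théorie générale des fonctions moyenne-périodiques. *Annals of Mathematics*, 48(4), 857–929.

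Shakouri, A., van Waarde, H.J., and Camlibel, M.K. (2025a). A new perspective on Willems' fundamental lemma: Universality of persistently exciting inputs. *IEEE Control Systems Letters*, 9, 583–588.

Shakouri, A., van Waarde, H.J., and Camlibel, M.K. (2025b). Experiment design using prior knowledge on controllability and stabilizability. arXiv:2512.01876.

Shakouri, A., van Waarde, H.J., Baltussen, T.M.J.T., and Heemels, W.P.M.H. (2025c). Data-driven stabilization using prior knowledge on stabilizability and controllability. arXiv:2510.25452.

Shakouri, A., van Waarde, H.J., and Camlibel, M.K. (2026). Experiment design for set-membership identification: From prior knowledge to universal inputs. arXiv:2607.00844.

Sz.-Nagy, B. and Foiaş, C. (1970). *Harmonic Analysis of Operators on Hilbert Space*. North-Holland.

Tucsnak, M. and Weiss, G. (2009). *Observation and Control for Operator Semigroups*. Birkhäuser.

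van Waarde, H.J. (2021). Beyond persistent excitation: Online experiment design for data-driven modeling and control. *IEEE Control Systems Letters*, 6, 319–324.

van Waarde, H.J., Eising, J., Trentelman, H.L., and Camlibel, M.K. (2020a). Data informativity: A new perspective on data-driven analysis and control. *IEEE Transactions on Automatic Control*, 65(11), 4753–4768.

van Waarde, H.J., De Persis, C., Camlibel, M.K., and Tesi, P. (2020b). Willems' fundamental lemma for state-space systems and its extension to multiple datasets. *IEEE Control Systems Letters*, 4(3), 602–607.

Wakaiki, M. (2025). Data informativity for stabilization of discrete-time infinite-dimensional systems. arXiv:2511.16008.

Willems, J.C., Rapisarda, P., Markovsky, I., and De Moor, B.L.M. (2005). A note on persistency of excitation. *Systems & Control Letters*, 54(4), 325–329.

Yamamoto, Y. (1988). Pseudo-rational input/output maps and their realizations: A fractional representation approach to infinite-dimensional systems. *SIAM Journal on Control and Optimization*, 26(6), 1415–1430.

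Yu, Y., Talebi, S., van Waarde, H.J., Topcu, U., Mesbahi, M., and Açıkmeşe, B. (2021). On controllability and persistency of excitation in data-driven control: Extensions of Willems' fundamental lemma. *IEEE Conference on Decision and Control*, 6485–6490.
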